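# A Short Proof of the Threshold Theorem for Harmonic Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic update reads $m$ independent, uniformly distributed vertices of the cube $\{-1,1\}^n$ and, keeping one bit per coordinate, tries to produce a vertex having nonnegative inner product with all of them. Fang and Venkatesh proved that the number of violated inequalities is asymptotically Poisson when $m$ lies in a critical window near $\sqrt{n/\log n}$. We give a short, elementary proof. The algorithm performs reservoir sampling in each coordinate, so the inner products are the row sums of a matrix of independent fair signs in which one random entry of each column has been overwritten by $+1$. In the critical window, overwriting raises all the row sums by nearly the same amount. With probability tending to one, the number of violations is therefore trapped between two binomial variables that have the same Poisson limit.

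**Key words.** harmonic update, threshold function, reservoir sampling, coupling, Poisson limit

**AMS subject classifications.** 60C05, 60F05, 68W20

## 1. One bit as a random sample

What does a single bit remember if, at each time $t$, it copies its current input with probability $1/t$? It remembers one input, chosen uniformly from all those seen so far. This familiar fact leads to a short analysis of an on-line algorithm for binary integer programming.

Put $\mathbb B=\{-1,1\}$, and let the *examples* $\mathbf u^{(1)},\dots,\mathbf u^{(m)}$ be independent and uniform on $\mathbb B^n$. The task is to find $\mathbf w\in\mathbb B^n$ such that

$$
\langle \mathbf w,\mathbf u^{(t)}\rangle=\sum_{i=1}^n w_iu_i^{(t)}\ge 0\qquad(1\le t\le m). \tag{1.1}
$$

Venkatesh [7] proposed the following one-pass procedure. It is related to a question of Komlós about one-bit memories, studied by Venkatesh and Franklin [8].

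**Harmonic update.**

**H1.** [Start.] Take any $\mathbf w\in\mathbb B^n$.

**H2.** [Read the examples.] For $t=1,\dots,m$ in turn, reverse each $w_i$ that disagrees with $u_i^{(t)}$ with probability $1/t$, using a fresh independent coin for every decision.

**H3.** [Stop.] Return $\mathbf w$.

Let $Z_{n,m}$ count the inequalities in (1.1) that the output violates, and let $P(n,m)=\mathbb P\{Z_{n,m}=0\}$. The following theorem and corollary are due to Fang and Venkatesh [4].

**Main Theorem.** *Fix $\lambda>0$, and let the integers $m=m_n$ satisfy*

$$
m_n=\sqrt{\frac{n}{\log n}}\left\{1+\frac{\log\log n+\log(\lambda\sqrt{2\pi})+o(1)}{\log n}\right\}. \tag{1.2}
$$

*Then, for every fixed integer $k\ge0$,*

$$
\mathbb P\{Z_{n,m_n}=k\}\to e^{-\lambda}\frac{\lambda^k}{k!}\qquad(n\to\infty).
$$

**Corollary.** *Under* (1.2), *$P(n,m_n)\to e^{-\lambda}$. Moreover, for each fixed $\epsilon>0$, as $n\to\infty$,*

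(a) *$P(n,m)\to1$ if $m\le(1-\epsilon)\sqrt{n/\log n}$;*

(b) *$P(n,m)\to0$ if $m\ge(1+\epsilon)\sqrt{n/\log n}$.*

The hypothesis in [4] has $O(\log\log n/\log n)$ in place of the $o(1)$ in (1.2), so the original statement is included.

*Remarks.*

*The earlier proof.* The only previous proof known to us is that of [4]. It computes the joint law of the products $w_iu_i^{(t)}$ by two inductions. For each fixed $k$, it then estimates the probability of $k$ simultaneous violations, using a multivariate large deviation theorem for triangular arrays and an asymptotic formula for correlated Gaussian tails. Inclusion and exclusion gives the Poisson limit.

The proof below needs none of these steps, and it never estimates a joint probability of violations. The results it takes for granted are Stirling's formula, Markov's inequality, and the Poisson limit of the binomial law. It also supplies the monotonicity of $P(n,m)$ in $m$, which [4] invokes without proof to obtain the corollary.

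*Borrowed ideas.* The sampling rule in Assertion 1 is reservoir sampling with a reservoir of size one; see Vitter [9], who attributes the algorithm to Waterman. Bracketing a count between two binomial variables is a standard device; a recent instance in another setting is [6, §5.1]. Both lemmas of section 2 are classical. Our contribution is the reduction of harmonic update to these ingredients.

Section 2 proves the two lemmas, and section 3 proves the theorem and its corollary.

## 2. Preliminaries

**Notation.** A *fair sign* is a random variable uniform on $\mathbb B$. Logarithms are natural, limits are taken as $n\to\infty$, and $x_n\sim y_n$ means $x_n/y_n\to1$. In an $m\times n$ array, $t$ indexes the rows and $i$ the columns.

**Technical lemmas.** The first lemma is a case of the normal approximation to the binomial tail (cf. Feller [5, Chapter VII]). We prove it with a telescoping sum in the tradition of de Moivre (see [3]). Inequality (2.1) is a close variant of one due to Bahadur [1].

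**Lemma 2.1** (tail of the simple random walk). *Let $S$ be a sum of $n$ independent fair signs. If $a=a_n\sim\sqrt{n\log n}$, then*

$$
\mathbb P\{S<-a\}\sim\frac{e^{-a^2/(2n)}}{\sqrt{2\pi\log n}}.
$$

*Proof.* Let $r$ be the least integer that exceeds $a$ and has the parity of $n$. By symmetry, $\mathbb P\{S<-a\}=\mathbb P\{S\ge r\}$. For $j>0$, put

$$
b(j)=\mathbb P\{S=j\},\qquad g(j)=\frac{n+j}{2j}\,b(j).
$$

The binomial recurrence $(n+j+2)\,b(j+2)=(n-j)\,b(j)$ gives

$$
g(j)-g(j+2)=\left(\frac{n+j}{2j}-\frac{n-j}{2(j+2)}\right)b(j)=\left(1+\frac{n-j}{j(j+2)}\right)b(j).
$$

Sum over $j=r,r+2,\dots,n$. Since $g(n+2)=0$, we obtain

$$
\mathbb P\{S\ge r\}\le g(r)\le\Bigl(1+\frac n{r^2}\Bigr)\mathbb P\{S\ge r\}. \tag{2.1}
$$

As $r\sim\sqrt{n\log n}$, it follows that $\mathbb P\{S\ge r\}\sim g(r)\sim\frac12\sqrt{n/\log n}\;b(r)$.

With $y=r/n\to0$, Stirling's formula yields

$$
b(r)=2^{-n}\binom{n}{(n+r)/2}\sim\sqrt{\frac{2}{\pi n}}\,\exp\Bigl\{-\frac n2\bigl[(1+y)\log(1+y)+(1-y)\log(1-y)\bigr]\Bigr\}.
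$$

The expression in square brackets is $y^2+O(y^4)$. Here $ny^4\to0$, and $ny^2=a^2/n+o(1)$ because $r=a+O(1)$. Thus $b(r)\sim\sqrt{2/(\pi n)}\,e^{-a^2/(2n)}$, and the lemma follows. □

The second lemma is a crude form of Chernoff's bound [2].

**Lemma 2.2** (concentration). *If $D$ is binomial with mean $\mu\ge1$, then for every $h>0$,*

$$
\mathbb P\{|D-\mu|>h\}\le 2e^{\,1-h/\sqrt\mu}.
$$

*Proof.* Let $D$ have parameters $n$ and $p$. For $|\theta|\le1$,

$$
\mathbb E\,e^{\theta(D-\mu)}=e^{-\theta\mu}\bigl(1+p(e^\theta-1)\bigr)^n\le e^{\mu(e^\theta-1-\theta)}\le e^{\mu\theta^2}.
$$

Apply Markov's inequality with $\theta=\pm1/\sqrt\mu$. □

## 3. Proof of Main Theorem

We first write each inner product as a simple random walk plus a nonnegative correction, in such a way that the $m$ walks are independent. We then replace the corrections by common deterministic upper and lower bounds. This turns the count of violations into a binomial variable on either side.

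### A. Independent random walks

In this part, $n$ and $m$ are arbitrary positive integers.

**Assertion 1.** *The algorithm can be realized so that its output is $w_i=u_i^{(T_i)}$ $(1\le i\le n)$, where $T_1,\dots,T_n$ are uniform on $\{1,\dots,m\}$ and are independent of one another and of the examples.*

*Proof.* For every pair $(i,t)$, toss in advance an independent coin with probability $1/t$ of heads. At time $t$, copy $u_i^{(t)}$ into $w_i$ if this coin shows heads. This implements H2, because copying has no effect when the two bits agree.

The coin at time $1$ always shows heads, so coordinate $i$ has a last time $T_i\le m$ at which heads occurs, and the output is $w_i=u_i^{(T_i)}$. The variable $T_i$ depends only on the coins of coordinate $i$, and

$$
\mathbb P\{T_i=t\}=\frac1t\prod_{s=t+1}^m\Bigl(1-\frac1s\Bigr)=\frac1m. \qquad\square
$$

Write $T=(T_1,\dots,T_n)$, and call the position in row $T_i$ of column $i$ *marked*.

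**Assertion 2.** *There is an $m\times n$ array $X=\bigl(X_i^{(t)}\bigr)$ of independent fair signs, independent of $T$, such that overwriting the marked entries of $X$ by $+1$ produces the array $\bigl(w_iu_i^{(t)}\bigr)$.*

*Proof.* Form $X$ from the array $\bigl(u_i^{(t)}\bigr)$ by multiplying each unmarked entry by the marked entry of its column, leaving the marked entries as they are. For each fixed value of $T$, this operation is its own inverse, so it preserves the uniform distribution on sign arrays. Hence $X$ is uniform conditionally on $T$.

By Assertion 1, the product $w_iu_i^{(t)}=u_i^{(T_i)}u_i^{(t)}$ equals $X_i^{(t)}$ at unmarked positions and $+1$ at marked ones. □

Summing along row $t$ gives the identity

$$
\langle\mathbf w,\mathbf u^{(t)}\rangle=S_t+2D_t,\qquad
S_t=\sum_{i=1}^nX_i^{(t)},\qquad
D_t=\#\bigl\{i:T_i=t,\ X_i^{(t)}=-1\bigr\}. \tag{3.1}
$$

Here $S_1,\dots,S_m$ are *independent* sums of $n$ fair signs, and each $D_t$ is binomial with parameters $n$ and $1/(2m)$. The $D_t$ depend on one another and on the $S_t$, but only their individual distributions will be used.

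### B. Two binomial bounds

Now let $m$ satisfy (1.2), and put $h=n^{1/3}$. Define

$$
\underline Z=\#\Bigl\{t:S_t<-\frac nm-2h\Bigr\},\qquad
\overline Z=\#\Bigl\{t:S_t<-\frac nm+2h\Bigr\}.
$$

Since the $S_t$ are independent and identically distributed, each of these counts is binomial with $m$ trials.

**Assertion 3.** *With probability tending to one, $\underline Z\le Z_{n,m}\le\overline Z$.*

*Proof.* Let $\mu=n/(2m)\sim\frac12\sqrt{n\log n}$. By (3.1), both inequalities hold whenever $|D_t-\mu|\le h$ for every $t$. By Lemma 2.2 and a union bound, this condition fails with probability at most $2m\,e^{1-h/\sqrt\mu}$. The bound tends to zero because $h/\sqrt\mu$ has order $n^{1/12}/(\log n)^{1/4}$. □

### C. The Poisson limit

**Assertion 4.** *Both $\mathbb E\,\underline Z$ and $\mathbb E\,\overline Z$ tend to $\lambda$.*

*Proof.* Put $L=\log n$ and write (1.2) as $m=\sqrt{n/L}\,(1+\delta)$. Then $L\delta=\log(\lambda\sqrt{2\pi}\,L)+o(1)$ and $L\delta^2\to0$.

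Let $a=n/m\pm2h$, with either sign. We have $a\sim\sqrt{nL}$. Since $h/m\to0$ and $h^2/n\to0$,

$$
\frac{a^2}{2n}=\frac{n}{2m^2}+o(1)=\frac{L}{2(1+\delta)^2}+o(1)=\frac L2-\log\bigl(\lambda\sqrt{2\pi}\,L\bigr)+o(1).
$$

Lemma 2.1 now gives

$$
m\,\mathbb P\{S_1<-a\}\sim\sqrt{\frac nL}\cdot\frac1{\sqrt{2\pi L}}\cdot\frac{\lambda\sqrt{2\pi}\,L}{\sqrt n}=\lambda. \qquad\square
$$

If $m\to\infty$ and $mp\to\lambda$, then $\binom mkp^k(1-p)^{m-k}\to e^{-\lambda}\lambda^k/k!$ for each fixed $k$. Hence $\underline Z$ and $\overline Z$ both converge in distribution to the Poisson law with mean $\lambda$. By Assertion 3,

$$
\mathbb P\{\overline Z\le k\}-o(1)\le\mathbb P\{Z_{n,m}\le k\}\le\mathbb P\{\underline Z\le k\}+o(1),
$$

so $Z_{n,m}$ has the same limit. The Main Theorem is proved. □

*Proof of the Corollary.* The first claim is the case $k=0$ of the theorem. For (a) and (b), we begin by showing that

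$$
P(n,m+1)\le P(n,m)\qquad(n,m\ge1). \tag{3.2}
$$

Take the array $X$ and the marks of Assertion 2 for $m+1$ examples. Move each mark in the last row to one of the first $m$ positions in its column, chosen uniformly and independently. Then delete the last row. The result is an $m\times n$ array of independent fair signs with independent uniform marks, so after overwriting, all its row sums are nonnegative with probability $P(n,m)$.

Each surviving row has kept all its old marks and may have gained new ones. Its sum after overwriting therefore has not decreased, which proves (3.2).

For fixed $\lambda>0$, let $m_n(\lambda)$ be the integer part of the right side of (1.2) with the $o(1)$ term omitted. This sequence satisfies (1.2), and $m_n(\lambda)\sim\sqrt{n/\log n}$.

In case (a), $m\le m_n(\lambda)$ for all large $n$, so (3.2) gives $\liminf P(n,m)\ge e^{-\lambda}$. Let $\lambda\downarrow0$.

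In case (b), $m\ge m_n(\lambda)$ for all large $n$, so (3.2) gives $\limsup P(n,m)\le e^{-\lambda}$. Let $\lambda\to\infty$. □
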